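\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\VaR}{VaR}
\newcommand{\E}{\mathbb{E}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\risky}{\mathsf{risky}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\title{On the Failure of Dual Static CVaR Decompositions\\ at a Single Risk Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Godbout and Durand showed that, in some Markov decision process (MDP), no policy acting on the current state and running risk level maximizes the static CVaR at every initial risk level. We give a short proof directly from the definitions. Our MDP consists of a coin toss followed by a choice between two actions. Optimality requires the action to depend on the toss, whereas a comparison with the unperturbed coin shows that the policy would then see the same risk level after both outcomes. The proof needs no lemmas and uses only one initial risk level. It therefore gives more than the original theorem: such policies can all be suboptimal even when the target level is fixed in advance.
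\end{abstract}

\section{Introduction}

Risk-averse reinforcement learning judges a policy by its bad outcomes. A common criterion is the \emph{static} conditional value-at-risk (CVaR), the mean of the worst $\alpha$ fraction of total returns. Policies maximizing this criterion in a Markov decision process (MDP) may need memory, so dynamic programs (DPs) add a variable to the state. The primal approach adds the accumulated reward and is exact \citep{Bauerle2011,Muni2026}. The dual approach of \citet{Chow2015}, built on the decomposition of \citet{Pflug2016}, adds a running risk level, with the aim of serving every $\alpha$ with one policy.

\citet{Hau2023} showed that the dual DP can return a suboptimal policy. \citet[Thm.~3]{Godbout2025} then showed that the policy class itself is at fault: on a three-action MDP of \citet{Hau2023}, no risk-dependent policy is optimal for all $\alpha$. Theirs is the only earlier proof we know of. It relates perturbations of transitions to perturbations of histories, characterizes exact evaluation by a system of consistency constraints, and deduces a criterion for uniform optimality. It then determines the optimal policy as a function of $\alpha$ and finds initial levels at which the criterion demands different actions in the same augmented state.

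\paragraph{Contributions}
We prove this impossibility theorem without the perturbation mapping, the constraints, the criterion or the CVaR decomposition theorem. What remains is four averages and one comparison. We keep from \citet{Godbout2025} the idea of forcing two actions into one augmented state, but we obtain the conflict from two \emph{histories} at the same initial level. This strengthens the conclusion and answers one of their open questions. The choice between a sure payoff and a lottery, analyzed through a function of one variable, follows \citet{Hau2023}, and the dependence of optimal actions on past rewards is familiar from \citet{Bauerle2011}. We also show that the same comparison handles the original MDP. The characterization of exact evaluation, which we do not use, receives a short proof in Appendix~\ref{app:gap}.

\section{Static CVaR and Risk-Dependent Policies}
\label{sec:setting}

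We use the setting of \citet{Godbout2025}. An MDP has states $\states$, actions $\actions$, transition probabilities $P(s'|s,a)$, rewards $\mathcal R(s,a,s')\ge 0$ and an initial state $s_0$.

\begin{assumptions}
\label{assumptions}
The sets $\states$ and $\actions$ and the horizon $T$ are finite, the discount factor $\gamma$ lies in $[0,1)$, and policies are deterministic.
\end{assumptions}

A \emph{history-dependent policy} $\pi_h$ chooses $A_t$ as a function of $H_t=(S_0,A_0,\dots,S_t)$. Its return is $Z^{\pi_h}=\sum_{t<T}\gamma^tR_{t+1}$, where $R_{t+1}=\mathcal R(S_t,A_t,S_{t+1})$.

\paragraph{Static CVaR}
Let $Z$ be a random variable on a finite probability space with law $\mathbb P$, and let $\VaR_\beta[Z]=\min\{z:\mathbb P(Z\le z)\ge\beta\}$. For $\alpha\in(0,1]$, the two standard forms of CVaR \citep{Follmer2016} are
\begin{equation}
\label{eq:cvar}
\CVaR_\alpha[Z]=\frac1\alpha\int_0^\alpha\VaR_\beta[Z]\,d\beta=\min_{\xi\in\Xi_\alpha(\mathbb P)}\E[\xi Z],
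\qquad
\Xi_\alpha(\mathbb P)=\{\xi: 0\le\xi\le 1/\alpha,\ \E[\xi]=1\}.
\end{equation}
In particular, with $n$ equally likely outcomes, $\CVaR_{k/n}$ is the average of the $k$ smallest.

\paragraph{Risk-dependent policies}
A \emph{risk-dependent policy} is a map $\tilde\pi:\states\times(0,1]\to\actions$. It is executed through its value function.

\begin{definition}[Value function and induced policy]
\label{def:induced}
Set $v_0^{\tilde\pi}=0$ and, with $a=\tilde\pi(s,y)$,
\begin{equation}
\label{eq:dp}
v_{k+1}^{\tilde\pi}(s,y)=\min_{\tilde\xi\in\Xi_y(P(\cdot|s,a))}\ \sum_{s'}P(s'|s,a)\,\tilde\xi(s')\Big[\mathcal R(s,a,s')+\gamma\, v_k^{\tilde\pi}\big(s',y\,\tilde\xi(s')\big)\Big].
\end{equation}
The \emph{induced} history-dependent policy $\tilde\pi_h^\alpha$ starts from $Y_0=\alpha$, plays $A_t=\tilde\pi(S_t,Y_t)$, and sets $Y_{t+1}=Y_t\,\tilde\xi^\star(S_{t+1})$, where $\tilde\xi^\star$ attains the minimum defining $v_{T-t}^{\tilde\pi}(S_t,Y_t)$.
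\end{definition}

\begin{remark}
Ties between minimizers may be broken in any way. A minimum that is not attained is read as an infimum, and $\tilde\pi_h^\alpha$ is defined only if the minimizers it calls for exist. Terms with $\tilde\xi(s')=0$ count as zero. A level that reaches $0$ stays there, and $\tilde\pi$ is extended to $y=0$ arbitrarily.
\end{remark}

\begin{definition}[Optimality]
A risk-dependent policy $\tilde\pi$ is \emph{optimal at $\alpha$} if $\tilde\pi_h^\alpha$ is defined and maximizes $\CVaR_\alpha[Z^{\pi_h}]$ over all history-dependent policies $\pi_h$. It is \emph{uniformly optimal} if it is optimal at every $\alpha\in(0,1]$.
\end{definition}

\section{From One Risk Level to the Impossibility Theorem}
\label{sec:main}

A risk-dependent policy can distinguish two histories ending in the same state only through their risk levels. We build an MDP in which the optimal policy must distinguish two such histories, and in which the minimization in Equation~\ref{eq:dp} then gives them equal levels.

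\begin{theorem}[No optimal risk-dependent policy]
\label{thm:main}
There is an MDP satisfying Assumptions~\ref{assumptions} in which no risk-dependent policy is optimal at $\alpha=2/3$. In particular, no risk-dependent policy is uniformly optimal.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,semithick]
\node (s0) at (0,0) {$s_0$};
\node (s1) at (2.6,0.8) {$s_1$};
\node (s2) at (2.6,-0.8) {$s_2$};
\node (s3) at (4.8,0) {$s_3$};
\node[anchor=west] (a) at (7.2,0.8) {$2$};
\node[anchor=west] (b) at (7.2,-0.8) {$0$, $4$ or $6$, equally likely};
\draw (s0) -- node[above,sloped,font=\small]{reward $0$} (s1);
\draw (s0) -- node[below,sloped,font=\small]{reward $3$} (s2);
\draw (s1) -- (s3);
\draw (s2) -- (s3);
\draw (s3) -- node[above,sloped,font=\small]{$\safe$} (a.west);
\draw (s3) -- node[below,sloped,font=\small]{$\risky$} (b.west);
\end{tikzpicture}
\caption{The MDP of Theorem~\ref{thm:main}. The first transition is a fair coin. Final payoffs are shown after discounting.}
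\label{fig:mdp}
\end{figure}

\begin{proof}
Take $T=3$ and any $\gamma\in(0,1)$ (Figure~\ref{fig:mdp}). From $s_0$, a fair coin leads to $s_1$ with reward $0$ or to $s_2$ with reward $3$. Both lead with reward $0$ to $s_3$, the only state where the action matters. There, action $a\in\{\safe,\risky\}$ pays $X_a/\gamma^2$, with one terminal state for each possible payoff. Here $X_\safe=2$ and $X_\risky$ is uniform on $\{0,4,6\}$, so that
\begin{equation}
\label{eq:tie}
\CVaR_{2/3}[X_\safe]=\CVaR_{2/3}[X_\risky]=2.
\end{equation}
A history-dependent policy chooses one action for each side of the coin, which leaves four cases:
\[
\begin{array}{cc|c|c}
\text{via } s_1 & \text{via } s_2 & \text{six equally likely returns} & \CVaR_{2/3}\\ \hline
\safe & \risky & 2,2,2,3,7,9 & 9/4\\
\safe & \safe & 2,2,2,5,5,5 & 11/4\\
\risky & \risky & 0,3,4,6,7,9 & 13/4\\
\risky & \safe & 0,4,5,5,5,6 & 14/4
\end{array}
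\]
Suppose that $\tilde\pi$ is optimal at $2/3$, so that it induces the last row.

The perturbations allowed at $(s_0,2/3)$ give $s_1$ and $s_2$ the levels $y_1=\frac23+d$ and $y_2=\frac23-d$, with $|d|\le\frac13$. The deterministic step to $s_3$ admits only $\tilde\xi=1$ and preserves these levels. Moreover, $\gamma^2v_1^{\tilde\pi}(s_3,y)=\CVaR_y[X_{\tilde\pi(s_3,y)}]$ by Equation~\ref{eq:cvar}. Hence the objective of Equation~\ref{eq:dp} at $(s_0,2/3)$ is $\frac34F(d)$, where
\[
F(d)=y_1\CVaR_{y_1}\big[X_{\tilde\pi(s_3,y_1)}\big]+y_2\Big(3+\CVaR_{y_2}\big[X_{\tilde\pi(s_3,y_2)}\big]\Big).
\]
By Equation~\ref{eq:tie}, $F(0)=\frac23\cdot2+\frac23\cdot5=\frac{14}3$, whichever action $\tilde\pi(s_3,2/3)$ is.

Now let $d$ be the minimizer used by the induced policy, so that $\tilde\pi(s_3,y_1)=\risky$ and $\tilde\pi(s_3,y_2)=\safe$. Since $\VaR_\beta[X_\risky]$ equals $4$ on $(\frac13,\frac23]$ and $6$ on $(\frac23,1]$, Equation~\ref{eq:cvar} gives
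\[
F(d)=\Big(\tfrac43+5d+|d|\Big)+5\Big(\tfrac23-d\Big)=F(0)+|d|.
\]
Minimality forces $d=0$. Then $y_1=y_2$, and $\tilde\pi(s_3,2/3)$ is both $\risky$ and $\safe$, a contradiction.
\end{proof}

By the table, every induced policy loses at least $1/4$ at $\alpha=2/3$. Letting $\tilde\pi$ also depend on time or on the initial level does not help, because the two histories share both.

\begin{remark}
The conclusion also holds for two other ways of updating the level. If the levels come from decomposing the CVaR of the optimal history-dependent policy, as in the criterion of \citet{Godbout2025}, then $F$ is replaced by $\frac{14}3+|d|$. If they come from the optimal value function of \citet{Chow2015}, then each CVaR in $F$ is replaced by its maximum over the two actions. The result is at least $\frac{14}3+|d|$, with equality at $0$. In both cases $d=0$ is the only minimizer.
\end{remark}

\subsection*{A second look at the MDP from \citet{Hau2023}}

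The example used by \citet{Godbout2025} has the additional feature that, at each level, some policy depending only on the state is optimal. A comparison with one fixed perturbation settles that example too, using two of the three initial levels they consider.

There, $T=2$ and a fair coin leads to $s_1$ or $s_2$. The return through $s_2$ is $200$. The return $X_a$ through $s_1$ depends on the action: $X_{a_1}$ is $-600$ with probability $1/4$ and $600$ otherwise, $X_{a_2}=0$, and $X_{a_3}$ is uniform on $\{-100,400\}$. (Adding $600$ to all final payoffs and dividing them by $\gamma\in(0,1)$ puts this in the form of Section~\ref{sec:setting} and changes no comparison.) In terms of the level $y$ given to $s_1$, the objective at $(s_0,\alpha)$ is $200+f(y)/(2\alpha)$, where
\[
f(y)=y\big(\CVaR_y[X_{\tilde\pi(s_1,y)}]-200\big),\qquad f(0)=0.
\]
Every action has $\CVaR_{1/2}[X_a]\le0$, so $f(1/2)\le-100$. Whenever $1/2$ is feasible, the selected minimizer $y$ therefore satisfies $f(y)\le-100$. Suppose that $\tilde\pi$ is uniformly optimal.
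\begin{itemize}
\item At $\alpha=1/4$, the feasible levels are $[0,\frac12]$, and the static CVaRs of $a_1,a_2,a_3$ are $-200$, $0$, $-100$. Thus $\tilde\pi(s_1,y)=a_2$, and $f(y)=-200y\le-100$ forces $y=\frac12$.
\item At $\alpha=3/4$, the feasible levels are $[\frac12,1]$, and the static CVaRs are $\frac{400}3$, $\frac{200}3$, $100$. Thus $\tilde\pi(s_1,y)=a_1$, and $f(y)=400y-300\le-100$ forces $y=\frac12$.
\end{itemize}
So $\tilde\pi(s_1,\frac12)$ would be both $a_2$ and $a_1$.

\section{Conclusion}

We derived the impossibility of uniform optimality by comparing the selected perturbation with no perturbation at all. The obstruction is already present at one initial risk level, so training a separate risk-dependent policy for each target level does not always remove it. \citet{Godbout2025} ask whether every history-dependent policy has, at every initial level, a risk-dependent counterpart that is evaluated exactly. The answer is no: the optimal policy in Theorem~\ref{thm:main} is not induced at $\alpha=2/3$ by any risk-dependent policy.

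\paragraph{Future Directions}
Our proof uses the exact tie in Equation~\ref{eq:tie} and the exact minimization in Definition~\ref{def:induced}. It leaves open whether optimality at a fixed level is attainable for generic rewards, and how much can be recovered in general by allowing approximate minimizers.

\appendix

\section{A Direct Proof of the Evaluation Gap Characterization}
\label{app:gap}

For completeness, we also prove Theorem~2 of \citet{Godbout2025} from the definitions. Nothing above depends on it.

Fix $\tilde\pi$ and $\alpha$ such that $\tilde\pi_h^\alpha$ is defined. Let $\mathbb P$ be the law of $H_T$ under $\tilde\pi_h^\alpha$, and let $Z$ be the return. A map $\mathcal Y$ from histories to $[0,1]$ is a \emph{consistent assignment} for $\xi\in\Xi_\alpha(\mathbb P)$ if the levels $L_t=\mathcal Y(H_t)$ satisfy, almost surely and for all $t<T$,
\[
\text{(i) } L_0=\alpha,\ L_T=\alpha\xi,\qquad
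\text{(ii) } \E[L_{t+1}\mid H_t]=L_t,\qquad
\text{(iii) } \tilde\pi(S_t,L_t)=A_t.
\]
These are their three constraints. We have cleared the denominator in (ii) to allow the level $0$, which occurs in their examples.

\begin{proposition}[Exact evaluation]
Under Assumptions~\ref{assumptions}, $\CVaR_\alpha[Z]\le v_T^{\tilde\pi}(s_0,\alpha)$. Equality holds if and only if some minimizer $\xi$ in Equation~\ref{eq:cvar} has a consistent assignment.
\end{proposition}

\paragraph{\textit{Proof outline.}}
The usual verification argument of dynamic programming shows that $v_T^{\tilde\pi}(s_0,\alpha)$ is the minimum of $\E[\xi Z]$ over those $\xi$ that have a consistent assignment. The CVaR is the minimum over all $\xi$.

\begin{proof}
Given a consistent assignment for $\xi$, put
\[
M_t=L_t\Big(\sum_{k<t}\gamma^kR_{k+1}+\gamma^t\,v_{T-t}^{\tilde\pi}(S_t,L_t)\Big),
\]
with $M_t=0$ when $L_t=0$. If $t<T$ and $L_t>0$, then (ii) and (iii) make $L_{t+1}/L_t$, viewed as a function of $S_{t+1}$, feasible in the minimization defining $v_{T-t}^{\tilde\pi}(S_t,L_t)$. Together with (ii), this gives $M_t\le\E[M_{t+1}\mid H_t]$. If $L_t=0$, both sides vanish by (ii). Hence, by (i),
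\[
\alpha\,v_T^{\tilde\pi}(s_0,\alpha)=M_0\le\E[M_T]=\alpha\,\E[\xi Z].
\]
The running levels $Y_t$ of Definition~\ref{def:induced} lie in $[0,1]$, start at $\alpha$, and satisfy (ii) and (iii). They thus form a consistent assignment for $Y_T/\alpha\in\Xi_\alpha(\mathbb P)$. Since they come from minimizers, they give equality at every step. Therefore
\[
v_T^{\tilde\pi}(s_0,\alpha)=\min\big\{\E[\xi Z]:\ \xi\in\Xi_\alpha(\mathbb P)\text{ has a consistent assignment}\big\},
\]
and comparison with Equation~\ref{eq:cvar} proves both claims.
\end{proof}

\end{document}
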